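# Worst-Case Estimation of the $\mathcal L_\infty$ Norm at the Imaginary Parts of Separated Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imaginary parts of dominant poles serve as trial frequencies in $\mathcal L_\infty$-norm computation. We determine how much of the norm can be missed at such frequencies. We consider proper transfer functions with at most $n$ poles, all simple and off the imaginary axis. The half-power bandwidth of each pole is assumed to be at most $\mu$ times its distance in frequency to every other pole. For $0<\mu\le 1$, the worst ratio of the $\mathcal L_\infty$ norm to the largest value at the imaginary parts of all poles and at infinity is asymptotic to $\sqrt n\,\sinh(\pi\mu/2)/(\pi\mu/2)$. The upper bound holds for any numbers of inputs and outputs, and real stable scalar systems attain it asymptotically. For $\mu>4$ the worst ratio grows at least exponentially. For $\mu\le1$, leaving out just the $2\lceil 3/\mu\rceil$ least dominant poles can make every sample zero. On the other hand, the samples at all poles together with the largest dominance metric then determine the norm up to an absolute factor.

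**Key words.** dominant pole, descriptor system, $\mathcal L_\infty$ norm, modal overlap, rational interpolation, Lebesgue constant

**AMS subject classifications.** 65F15, 93C05, 93C80, 41A20

## 1. Introduction

A lightly damped pole is expected to produce a peak of the frequency response near its imaginary part. We study how far this expectation can be turned into a guarantee for a descriptor system
$$Ex'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).$$
Throughout, the transfer function is proper, and its poles $\lambda_1,\dots,\lambda_n$ are simple and lie off the imaginary axis. Thus
$$H(s)=C(sE-A)^{-1}B+D=H(\infty)+\sum_{j=1}^n\frac{F_j}{s-\lambda_j}.\tag{1.1}$$
Stability is not assumed unless stated. We write $\|\cdot\|$ for the spectral norm, and set
$$a_j:=|\operatorname{Re}\lambda_j|,\qquad \omega_j:=\operatorname{Im}\lambda_j,\qquad \Delta_{jk}:=|\omega_j-\omega_k|.$$
The *dominance metric* of $\lambda_j$ is $d_j:=\|F_j\|/a_j$. The $\kappa$ most dominant poles are those with the $\kappa$ largest metrics, and $d_{\max}:=\max_j d_j$. The two quantities to be compared are
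$$\|H\|_{\mathcal L_\infty}:=\sup_{\omega\in\mathbb R}\|H(\mathrm i\omega)\|,\qquad M(H):=\max\{\|H(\infty)\|,\|H(\mathrm i\omega_1)\|,\dots,\|H(\mathrm i\omega_n)\|\}.$$

Some hypothesis is needed, since $M(H)=0$ for $H(s)=s/((s+1)(s+2))$. We use a worst-case form of the modal overlap factor of vibration analysis, which is the half-power bandwidth divided by the spacing.

**Definition 1.1 (Overlap).** Let $\mu>0$. The poles have *overlap at most $\mu$* if
$$2a_j\le\mu\,\Delta_{jk}\qquad\text{for all } j\ne k.\tag{1.2}$$
We denote by $\Gamma_n(\mu)$ the supremum of $\|H\|_{\mathcal L_\infty}/M(H)$ over all nonzero $H$, of any size, with at most $n$ poles and overlap at most $\mu$.

For $\mu\le1$ the half-power bands $(\omega_j-a_j,\omega_j+a_j)$ are pairwise disjoint. The following constants appear repeatedly:
$$\alpha:=\frac\mu2,\qquad K:=\frac{\pi^2\mu^2}{12},\qquad S:=\frac{\sinh\pi\alpha}{\pi\alpha}=\prod_{l=1}^\infty\Big(1+\frac{\alpha^2}{l^2}\Big).$$

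### 1.1. Motivation

Large-scale methods for the $\mathcal L_\infty$ norm, such as [1, 3], converge only locally, so they depend on their starting frequencies. This is the main reason that Mengi [10] gives for his interpolatory framework for dominant poles. In [10, Section 2] the response is evaluated at the imaginary parts of the forty most dominant poles, and the ten best points are kept. On random dissipative Hamiltonian systems, this initialization leads to the correct stability radius in more than 99% of the trials.

The convergence theory in [10] concerns the computation of the poles, while the evidence for their usefulness is experimental. We grant that the poles are known exactly and ask what the sampled values guarantee. The lower bounds we obtain therefore cannot be overcome by a better pole solver.

### 1.2. Literature and Our Approach

A starting frequency derived from a pole already appears in the level-set method of Bruinsma and Steinbuch [5]. Benner and Voigt [3] use dominant poles in the large-scale setting. For flexible structures, the norm is commonly approximated by the largest modal peak [8]. Recently, Bamieh [2] has examined the link between resonances and internal modes through constructions that are typically of high order.

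Bernstein inequalities for rational functions [4] yield grids of $O(n)$ frequencies that capture the norm up to a constant. Those grids follow the phase of a Blaschke product, and they are not the points $\omega_j$. We are not aware of an earlier determination of the growth of $\Gamma_n(\mu)$.

We view $\Gamma_n(\mu)$ as a worst-case Lebesgue constant for rational interpolation with prescribed poles. As in Fejér's work on polynomial interpolation [6], we estimate the sum of the squares of the fundamental functions. The sharp constant comes from a new extremal inequality, Lemma 4.2. Its proof starts from a spacing inequality of Preissmann [12], extended by Yangjit [13], which arose in the study of the Montgomery–Vaughan form of Hilbert's inequality [11]. We include a proof of the version that we need.

### 1.3. Contributions and Outline

Our main result is that, for every $0<\mu\le1$,
$$\lim_{n\to\infty}\frac{\Gamma_n(\mu)}{\sqrt n}=\frac{\sinh(\pi\mu/2)}{\pi\mu/2}.\tag{1.3}$$
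The limit lies between $1$ and $1.47$. So an arbitrarily strong, fixed separation of the resonances still permits a loss of about $\sqrt n$ for large $n$.

Section 2 shows that the dominant poles alone give no guarantee, even for dissipative Hamiltonian systems with small overlap. It also identifies a subclass for which sampling at all poles loses at most a factor of four. Section 3 proves the lower bound in (1.3), as well as exponential growth for $\mu>4$. Section 4 proves the upper bound in (1.3). In Section 5 we show that, for $\mu\le1$, the dependence on $n$ disappears once $M(H)$ is combined with $d_{\max}$.

## 2. Dominant Poles of a Linear Dissipative Hamiltonian System

A linear dissipative Hamiltonian (DH) system has the form $x'=(J-R)Qx$ with $J^*=-J$, $R\succeq0$ and $Q\succ0$. Suppose it is asymptotically stable. Its stability radius under perturbations $R\mapsto R+BXC$, when finite, is the reciprocal of the $\mathcal L_\infty$ norm of $CQ(sI-(J-R)Q)^{-1}B$; see [9].

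Every stable, strictly proper, scalar function (1.1) arises in this way. One takes $Q=I$, $J=\operatorname{diag}(\mathrm i\omega_j)$ and $R=\operatorname{diag}(a_j)$. Hence the examples in this section and the next apply to the problem considered in [10, Section 2].

**Theorem 2.1.** *Let $0<\mu\le1$ and let $\kappa\ge1$ be an integer. There is a real, stable, strictly proper, scalar $H$ with $\kappa+2\lceil3/\mu\rceil$ poles and overlap at most $\mu$ such that $H(\mathrm i\operatorname{Im}\lambda)=0$ for each of its $\kappa$ most dominant poles $\lambda$.*

*Proof.* Let $r=\lceil3/\mu\rceil$ and $\zeta=\mu/\sqrt{16+\mu^2}$. Define
$$G(s):=\zeta\sum_{\nu}\frac{-\nu}{s-\nu},\qquad \nu\in\{2^k(-\mu/4\pm\mathrm i):k=1,\dots,r\}.\tag{2.1}$$
Every pole of $G$ has metric $1$, whereas $G(0)=2r\zeta\ge6/\sqrt{17}>1$. For $\varepsilon>0$, put $y_j=\varepsilon(j-(\kappa+1)/2)$ and
$$H(s):=G(s)\prod_{j=1}^{\kappa}\frac{s-\mathrm iy_j}{s-\mathrm iy_j+\alpha\varepsilon}.$$
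This function is real, stable and strictly proper, and it vanishes at every $\mathrm iy_j$. It satisfies (1.2) for small $\varepsilon$.

As $\varepsilon\to0$, the metrics of the poles $\nu$ tend to $1$. The pole $\lambda_j=-\alpha\varepsilon+\mathrm iy_j$ has metric
$$|G(\lambda_j)|\prod_{k\ne j}\Big|1+\frac{\mathrm i\alpha}{j-k}\Big|\ \ge\ |G(\lambda_j)|\ \to\ G(0)>1.$$
So for small $\varepsilon$ these $\kappa$ poles are the most dominant ones. ∎

From now on we sample at all poles. There is one class for which this is reliable without any separation. If $Q=I$, $JR=RJ$ and $C=B^*$, then $J-R$ is normal and all residues are positive semidefinite.

**Proposition 2.2.** *If $H$ is stable and strictly proper, and $F_j\succeq0$ for all $j$, then $\|H\|_{\mathcal L_\infty}\le4M(H)$.*

*Proof.* Let $x(\tau)=1/(1+\tau^2)$ and $y(\tau)=\tau/(1+\tau^2)$. Then $H(\mathrm i\omega)=X(\omega)-\mathrm iY(\omega)$, with the Hermitian matrices
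$$X(\omega)=\sum_j\frac{F_j}{a_j}\,x\Big(\frac{\omega-\omega_j}{a_j}\Big),\qquad Y(\omega)=\sum_j\frac{F_j}{a_j}\,y\Big(\frac{\omega-\omega_j}{a_j}\Big).$$
For $0\le\tau\le\tau'\le\infty$ we have $x(\tau')\le x(\tau)$ and $y(\tau')\le y(\tau)+x(\tau)/2$. The second inequality holds because $y$ decreases on $[1,\infty)$, and its right-hand side is at least $1/2$ when $\tau\le1$.

Let $\omega_-<\omega<\omega_+$, where $\omega_\pm$ are consecutive elements of $\{\omega_j\}\cup\{\pm\infty\}$. Apply the two inequalities separately to the poles with $\omega_j\le\omega_-$ and, using that $y$ is odd, to those with $\omega_j\ge\omega_+$. This gives
$$0\preceq X(\omega)\preceq X(\omega_-)+X(\omega_+),\qquad Y(\omega)\preceq Y(\omega_-)+\tfrac12\big(X(\omega_-)+X(\omega_+)\big).$$
By reflection, $Y(\omega)\succeq Y(\omega_+)-\tfrac12(X(\omega_-)+X(\omega_+))$. Hence $X(\omega)$ and $Y(\omega)$ both have norm at most $2M(H)$. ∎

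## 3. Interpolation and Lower Bounds

Fix poles with distinct imaginary parts, and define
$$\Pi(s):=\prod_k\frac{s-\mathrm i\omega_k}{s-\lambda_k},\qquad \ell_j(s):=\frac{\Pi(s)}{(s-\mathrm i\omega_j)\,\Pi'(\mathrm i\omega_j)},\qquad \Lambda(\omega):=\sum_j|\ell_j(\mathrm i\omega)|.$$
The influence of the other poles on the $j$th one is measured by
$$b_j:=\prod_{k\ne j}\Big(1+\frac{a_k^2}{\Delta_{jk}^2}\Big)^{1/2}.$$

**Lemma 3.1.** *Let $\omega\notin\{\omega_1,\dots,\omega_n\}$ and $z_k:=a_k/|\omega-\omega_k|$. Then*
$$|\ell_j(\mathrm i\omega)|^2=\frac{z_j^2\,b_j^2}{\prod_k(1+z_k^2)}.\tag{3.1}$$
*Moreover, the following hold.*

1. *Every $H$ with these poles satisfies $\|H(\mathrm i\omega)\|\le(1+\Lambda(\omega))M(H)$.*
2. *Some strictly proper scalar $H$, with poles among these, has $M(H)\le1$ and $H(\mathrm i\omega)=\Lambda(\omega)$. It can be chosen real if $\omega=0$ and the set of poles is closed under conjugation.*

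*Proof.* We have $|\Pi(\mathrm i\omega)|^2=\prod_k(1+z_k^2)^{-1}\le1$ and $|\Pi'(\mathrm i\omega_j)|=1/(a_jb_j)$, which gives (3.1). The partial fraction expansion of $H/\Pi$ yields
$$H=H(\infty)\,\Pi+\sum_jH(\mathrm i\omega_j)\,\ell_j,$$
and part 1 follows. For part 2, take $H=\sum_jh_j\ell_j$ with $h_j=\overline{\ell_j(\mathrm i\omega)}/|\ell_j(\mathrm i\omega)|$. In the symmetric case, conjugate poles receive conjugate coefficients, so $H$ is real. ∎

Suppose that (1.2) holds and all $a_j$ are equal. Then $b_j\le S$, so $|\ell_j(\mathrm i\omega)|\le S\min\{1,z_j\}$. For $l\ge2$, the $l$th pole on either side of $\omega$ has $z\le\alpha/(l-1)$. Therefore $\Lambda(\omega)\le S(2+\mu+\mu\log n)$. A loss of order $\sqrt n$ thus requires unequal bandwidths. We grade them so that almost all terms of $\Lambda(0)$ have the same size.

**Theorem 3.2 (Lower Bound).** *For every $\mu>0$, we have $\liminf_{n\to\infty}\Gamma_n(\mu)/\sqrt n\ge S$. This remains true if only real, stable, strictly proper, scalar functions are admitted.*

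*Proof.* Let $N=\lfloor n/2\rfloor$ and $\gamma=\alpha^{-2}$. Define
$$z_j=\frac1{\sqrt{2(j+\gamma)}},\qquad \omega_1=1,\qquad\omega_{j+1}=\Big(1-\frac{z_j}\alpha\Big)\omega_j,\qquad a_j=z_j\omega_j,$$
and take the $2N$ poles $-a_j\pm\mathrm i\omega_j$ for $j=1,\dots,N$. Since $z_j<\alpha$, the sequences $\omega_j$ and $a_j$ are positive and decreasing. Also $\omega_j-\omega_{j+1}=a_j/\alpha$ and $2\omega_N>a_N/\alpha$. Hence (1.2) holds.

We evaluate (3.1) at $\omega=0$. For $k<j$, the Cauchy–Schwarz inequality gives
$$\Big(1+\frac{a_k^2}{(\omega_k-\omega_j)^2}\Big)\Big(1+\frac{a_k^2}{(\omega_k+\omega_j)^2}\Big)\ge\Big(1+\frac{a_k^2}{\omega_k^2-\omega_j^2}\Big)^2\ge\Big(1+\frac{a_k^2}{\omega_k^2}\Big)^2.\tag{3.2}$$
Fix an integer $q\ge1$, and let $q<j\le N-q$. By (3.2), the conjugate pairs with $k<j-q$ contribute a factor of at least one to (3.1). For the remaining denominators,
$$\prod_{k=j-q}^N(1+z_k^2)^{-2}\ge\exp\Big(-\sum_{k=j-q}^N\frac1{k+\gamma}\Big)\ge\frac{j-q-1+\gamma}{N+\gamma}.$$
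Consequently,
$$2(N+\gamma)\,|\ell_j(0)|^2\ \ge\ \frac{j-q-1+\gamma}{j+\gamma}\prod_{0<|k-j|\le q}\Big(1+\frac{a_k^2}{(\omega_k-\omega_j)^2}\Big).$$

The right-hand side does not depend on $N$. Since $a_{j+1}/a_j\to1$, it tends to $S_q^2$ as $j\to\infty$, where $S_q=\prod_{l\le q}(1+\alpha^2/l^2)$. The conjugate poles satisfy the same estimate. Summing over $j$ gives $\liminf_{N\to\infty}\Lambda(0)/\sqrt{2N}\ge S_q$. Now let $q\to\infty$ and apply part 2 of Lemma 3.1. ∎

Adding $\omega=0$ to the sample does not change the order of the loss. If $H$ is the function just constructed, consider $H(s-\mathrm i\Omega)+H(s+\mathrm i\Omega)$. It is real, has twice as many poles, and satisfies (1.2) for large $\Omega$. As $\Omega\to\infty$, its samples at the pole frequencies are at most $1+o(1)$ in modulus. Its value at $0$ tends to zero, and its value at $\mathrm i\Omega$ tends to $\Lambda(0)$.

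The square-root law cannot extend to all values of the overlap.

**Proposition 3.3.** *For $\mu>4$ there is $c_\mu>0$ such that $\Gamma_{2N}(\mu)\ge c_\mu(1/2+\mu^2/32)^N$ for all $N\ge1$.*

*Proof.* Take the poles $2^{-j}(-\alpha/2\pm\mathrm i)$ for $j=1,\dots,N$, which satisfy (1.2). By (3.2), $b_N\ge(1+\alpha^2/4)^{N-1}$. At $\omega=1$, the denominator in (3.1) is bounded independently of $N$, and $z_N\ge\alpha2^{-N-1}$. The function $H=\ell_N$ has $M(H)\le1$ and gives the claim. ∎

## 4. The Matching Upper Bound

Throughout this section, $0<\mu\le1$ and (1.2) holds. In particular, $K<1$.

### 4.1. A Spacing Inequality

The next lemma is a version of the spacing inequalities in [12, 13].

**Lemma 4.1.** *Let $f(x)=\int_0^\infty e^{-xt}\varphi(t)\,dt$ with $\varphi\ge0$. Let $y_k$ be finitely many real numbers with $|y_k|\ge1$. Suppose that $0<\rho_k\le|y_k|$, and that $\rho_k\le|y_k-y_l|$ for $l\ne k$. Then*
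$$\sum_k\rho_kf(|y_k|)\le2\sum_{l=1}^\infty f(l).$$

*Proof.* It suffices to prove the bound without the factor $2$, for $f(x)=e^{-xt}$ and points $0=y_0<y_1<\dots<y_r$. Put $g_k=y_k-y_{k-1}$ and $g_{r+1}=g_r$, so that $\rho_k\le\min\{g_k,g_{k+1}\}$.

The function $u(g)=g/(e^{tg}-1)$ decreases, while $g+u(g)=e^{tg}u(g)$ increases. Therefore $V_k:=e^{-ty_{k-1}}u(g_k)$ satisfies
$$V_k-V_{k+1}=e^{-ty_k}\big(g_k+u(g_k)-u(g_{k+1})\big)\ge e^{-ty_k}\min\{g_k,g_{k+1}\}.$$
Summation gives $\sum_k\rho_ke^{-ty_k}\le V_1=u(y_1)\le u(1)=\sum_{l\ge1}e^{-tl}$. ∎

Fix $j$. By (1.2), the lemma applies to $y_k=\alpha(\omega_k-\omega_j)/a_j$ and $\rho_k=a_k/a_j$ for $k\ne j$. The choice
$$f(x)=\log(1+\alpha^2/x^2)=\int_0^\infty e^{-xt}\,\frac{2(1-\cos\alpha t)}t\,dt$$
yields
$$\sum_{k\ne j}\frac{a_k}{a_j}\log\Big(1+\frac{a_j^2}{\Delta_{jk}^2}\Big)\le2\log S.\tag{4.1}$$
With $w_{jk}:=a_ja_k/\Delta_{jk}^2$, the choice $f(x)=x^{-2}$ yields
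$$\sum_{k\ne j}w_{jk}\le K,\qquad\sum_{k\ne j,\ a_k\ge xa_j}w_{jk}\le\frac Kx\quad(x\ge1).\tag{4.2}$$
For the second bound, apply the lemma to $y_k/x$ and $\rho_k/x$, keeping only the indices with $\rho_k\ge x$.

### 4.2. An Extremal Inequality

An individual $b_j$ can be exponentially large in $n$, as (3.2) shows for geometrically spaced poles. In a weighted mean, however, the $b_j$ never exceed their value $S$ for an infinite row of equally spaced, equally damped poles.

**Lemma 4.2.** *If the overlap is at most $\mu\le1$, then $\sum_ja_j^2b_j^2\le S^2\sum_ja_j^2$.*

*Proof.* For $j\ne k$, write $\Delta=\Delta_{jk}$ and $\psi(a)=a^{-1}\log(1+a^2/\Delta^2)$. With $\xi=a^2/\Delta^2\le1$,
$$\Delta^2\psi'(a)=\frac2{1+\xi}-\frac{\log(1+\xi)}\xi\in[0,1].$$
Define
$$\theta_{jk}:=a_ja_k\,\frac{\psi(a_k)-\psi(a_j)}{a_k-a_j},$$
with $\theta_{jk}:=0$ if $a_j=a_k$. Then $\theta_{jk}=\theta_{kj}$ and $0\le\theta_{jk}\le w_{jk}$.

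Fix $j$ and let $\rho_k=a_k/a_j$. By construction,
$$\log\Big(1+\frac{a_k^2}{\Delta_{jk}^2}\Big)=\rho_k\log\Big(1+\frac{a_j^2}{\Delta_{jk}^2}\Big)+\theta_{jk}(\rho_k-1).$$
Put $v=\sum_{k\ne j}\theta_{jk}(\rho_k-1)$ and $Y=\sum_{k\ne j}\theta_{jk}(\rho_k-1)^2$. By (4.1), $b_j^2\le S^2e^v$. We claim that
$$e^v-1-v\le Y/2.\tag{4.3}$$

If $v\le0$, then $e^v-1-v\le v^2/2\le KY/2$, by the Cauchy–Schwarz inequality and (4.2).

If $v>0$, let $T(x)=\sum_{\rho_k\ge x}\theta_{jk}$ for $x\ge1$. By (4.2), $T(x)\le1/x$. Moreover,
$$\int_1^\infty T(x)\,dx\ge v,\qquad\int_1^\infty(x-1)T(x)\,dx\le Y/2.$$
With $X=e^v$, it follows that
$$\frac Y2\ge(X-1)v+\int_1^\infty(x-X)T(x)\,dx\ge(X-1)v-\int_1^X\frac{X-x}x\,dx=X-1-v.$$
This proves (4.3).

Since $v+Y/2=\frac12\sum_{k\neq j}\theta_{jk}(\rho_k^2-1)$, we obtain
$$a_j^2b_j^2\le S^2\Big(a_j^2+\frac12\sum_{k\ne j}\theta_{jk}(a_k^2-a_j^2)\Big).$$
When this is summed over $j$, the double sum vanishes because $\theta_{jk}$ is symmetric. ∎

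### 4.3. The Lebesgue Function

We now bound $\Lambda(\omega)$ at a point $\omega\notin\{\omega_j\}$. After a translation, $\omega=0$ and $z_j=a_j/|\omega_j|$. We abbreviate $\ell_j(0)$ to $\ell_j$. The letter $c$ denotes absolute constants whose values may change.

*Step 1: removing a band that contains the origin.* The half-power bands are disjoint, so at most one index $i$ has $z_i>1$. Suppose there is one. For $j\ne i$ we have $a_i/\Delta_{ij}\le1/2<z_i$. By (3.1), deleting the $i$th pole therefore increases every other $|\ell_j|$.

To bound $\ell_i$ itself, let $\sigma_k=a_k/\Delta_{ik}\le1/2$. From $|\omega_k|\le\Delta_{ik}+a_i$ we get
$$\sigma_k^2-z_k^2\le2\sigma_k^2a_i/\Delta_{ik}\le w_{ik}.$$
Hence $|\ell_i|^2\le\prod_{k\ne i}(1+\sigma_k^2)/(1+z_k^2)\le e^K<4$. At the cost of adding $2$ to the bound on $\Lambda(0)$, we may assume that $z_k\le1$ for all $k$.

*Step 2: near and far poles.* Let $t_k=\log|\omega_k|$, and define
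$$P(t):=\prod_{t_k<t}(1+z_k^2)^{-1},\qquad L(t):=\sum_kz_k^2e^{-|t-t_k|}.$$
The bands with $t\le t_k\le t+1$ are disjoint subsets of $[-2e^{t+1},2e^{t+1}]$. Therefore
$$\sum_{t\le t_k\le t+1}z_k\le2e<6,\qquad\text{and so}\qquad L(t)\le c.\tag{4.4}$$

For $0<\eta\le1$, let $\beta_j(\eta)$ be the part of the product $b_j$ over those $k$ with $\Delta_{jk}\le\eta|\omega_j|$. Consider an index $k$ with $\Delta_{jk}>\eta|\omega_j|$. If $t_k<t_j$, then $a_k^2/\Delta_{jk}^2\le\eta^{-2}z_k^2e^{-|t_j-t_k|}$. If $t_k\ge t_j$, then $|\omega_k|\le2\Delta_{jk}/\eta$, and
$$\Big|\frac{a_k^2}{\Delta_{jk}^2}-z_k^2\Big|=z_k^2\,\frac{|\omega_j(2\omega_k-\omega_j)|}{\Delta_{jk}^2}\le12\eta^{-2}z_k^2e^{-|t_j-t_k|}.$$
In (3.1), the denominators with $t_k<t_j$ form $P(t_j)$. We pair the denominators of the far poles having $t_k\ge t_j$ with the corresponding numerators, and discard the other denominators. The result is
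$$|\ell_j|^2\le z_j^2\,\beta_j(\eta)^2\,P(t_j)\,\exp\big(12\eta^{-2}L(t_j)\big).\tag{4.5}$$

We also need a crude consequence of (4.5) with $\eta=1$. On one side of $\omega_j$, list the distances occurring in $\beta_j(1)$ as $\delta_1<\dots<\delta_r$. They lie in $[2a_j,|\omega_j|]$. Put $\delta_0=0$. By (1.2), the $l$th of these poles contributes at most $\frac14(1-\delta_{l-1}/\delta_l)^2$ to $\log\beta_j(1)^2$. This equals $\frac14$ for $l=1$, and is at most $\frac14\log(\delta_l/\delta_{l-1})$ for $l\ge2$. Adding both sides gives $\beta_j(1)^2\le(e/z_j)^{1/2}$, and hence
$$|\ell_j|\le c\,z_j^{3/4}P(t_j)^{1/2}.\tag{4.6}$$

Now fix $0<\eta\le1/64$. Call $j$ *light* if $L(t_j)\le\eta^3$, and *heavy* otherwise.

*Step 3: heavy indices.* For $i\in\mathbb Z$, let
$$m_i=\sum_{i\le t_k<i+1}z_k^2\le6,\qquad U_i=\sum_{l<i}m_l.$$
If $i\le t_j<i+1$, then $P(t_j)^{1/2}\le e^{-U_i/4}$ and $L(t_j)\le c\sum_{p\in\mathbb Z}e^{-|p|}m_{i+p}$. By (4.4) and Hölder's inequality, the sum of $z_j^{3/4}$ over these $j$ is at most $cn^{1/4}$. Thus (4.6) gives
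$$\sum_{j\text{ heavy}}|\ell_j|\le\eta^{-3}\sum_jL(t_j)|\ell_j|\le c\,\eta^{-3}n^{1/4}\sum_pe^{-|p|}\sum_im_{i+p}\,e^{-U_i/4}.$$
We have $m_{i+p}=U_{i+p+1}-U_{i+p}$ and $U_i\ge(U_{i+p+1}-6|p|-6)_+$. So the inner sum is at most
$$\int_0^\infty\exp\big(-(u-6|p|-6)_+/4\big)\,du=6|p|+10.$$
We conclude that
$$\sum_{j\text{ heavy}}|\ell_j|\le c\,\eta^{-3}n^{1/4}.\tag{4.7}$$

*Step 4: light indices.* Put $h=\sqrt\eta\le1/8$. For $t\in\mathbb R$ and a choice of sign, let
$$W=\{k:\pm\omega_k>0,\ t\le t_k\le t+h\}.$$
Let $W^\circ$ consist of the light $j\in W$ with $t+2\eta\le t_j\le t+h-2\eta$. For such $j$, every pole occurring in $\beta_j(\eta)$ belongs to $W$, because $|\log(1\pm\eta)|\le2\eta$. Lemma 4.2, applied to the poles in $W$ alone, therefore gives
$$\sum_{j\in W^\circ}z_j^2\beta_j(\eta)^2\le S^2e^{2h}\sum_{k\in W}z_k^2.$$

Write $P_k=\prod_{t_l\le t_k}(1+z_l^2)^{-1}$. If $W^\circ$ is nonempty, the sum of $z_l^2$ over $t\le t_l\le t+h$, with both signs included, is at most $e^h\eta^3\le h$. Then $P(t_j)\le P(t)\le e^hP_k$ for all $j,k\in W$. So in all cases
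$$\sum_{j\in W^\circ}z_j^2\beta_j(\eta)^2P(t_j)\le S^2e^{3h}\sum_{k\in W}z_k^2P_k.$$

Integrate over $t$ and add the two signs. Each light $j$ receives weight $h-4\eta$ on the left, and each $k$ receives weight $h$ on the right. Furthermore, $\sum_kz_k^2P_k\le1$. Indeed, if the poles are ordered by increasing $t_k$, then
$$z_k^2P_k\le\prod_{l<k}(1+z_l^2)^{-1}-\prod_{l\le k}(1+z_l^2)^{-1},$$
and the right-hand sides telescope. Together with (4.5), this proves
$$\sum_{j\text{ light}}|\ell_j|^2\le S^2\,\frac{e^{3h+12\eta}}{1-4h}\le S^2(1+c\sqrt\eta).\tag{4.8}$$

By Step 1, (4.7), (4.8) and the Cauchy–Schwarz inequality,
$$\Lambda(0)\le S\sqrt n+c\sqrt{\eta n}+c\,\eta^{-3}n^{1/4}+2.$$
We choose $\eta=n^{-1/14}/64$ and apply Lemma 3.1 and Theorem 3.2. This proves the main result.

**Theorem 4.3 (Square-Root Law).** *There is an absolute constant $c$ with the following property. If $H$ as in (1.1), of any size, has at most $n$ poles, $n\geq 1$, and overlap at most $\mu\in(0,1]$, then*
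$$\|H\|_{\mathcal L_\infty}\le\Big(\frac{\sinh(\pi\mu/2)}{\pi\mu/2}\,\sqrt n+c\,n^{13/28}\Big)M(H).$$
*For each such $\mu$, the coefficient of $\sqrt n$ is best possible, already for real, stable, strictly proper, scalar $H$. In particular, (1.3) holds.*

## 5. An Estimate with a Constant Loss

The largest dominance metric is, by itself, also a poor estimate of the norm. For any $r$, the function (2.1) has $n=2r$ poles, overlap at most $\mu$, and $d_{\max}=1$. Its norm is at least $n\mu/\sqrt{16+\mu^2}$.

For separated poles, however, $M(H)$ and $d_{\max}$ cannot both be much smaller than the norm. The proof combines (4.2) with two standard devices, the maximum principle and multiplication by a Blaschke product [7].

**Theorem 5.1.** *If $H$ as in (1.1) has at least one pole and overlap at most $\mu\in(0,1]$, then*
$$\max\Big\{M(H),\ \tfrac12e^{-\pi^2\mu^2/6}\,d_{\max}\Big\}\ \le\ \|H\|_{\mathcal L_\infty}\ \le\ M(H)+(1+5\mu)\,d_{\max}.$$

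*Proof.* Let $\mathcal D_j$ be the closed disk with center $\lambda_j$ and radius $a_j/\mu$. For $s\in\mathcal D_j$ and $k\ne j$, (1.2) gives
$$|s-\lambda_k|\ge\Delta_{jk}/2,\qquad|\mathrm i\omega_j-\lambda_k|\ge\Delta_{jk},\qquad|s-\mathrm i\omega_j|\le2a_j/\mu.$$
By (4.2), it follows that
$$\sum_{k\ne j}\Big\|\frac{F_k}{s-\lambda_k}-\frac{F_k}{\mathrm i\omega_j-\lambda_k}\Big\|\le\frac{4d_{\max}}\mu\sum_{k\ne j}w_{jk}\le\frac{\pi^2\mu}3\,d_{\max}.$$
The corresponding difference for $k=j$ has norm at most $(1+\mu)d_j$ on the boundary of $\mathcal D_j$, and at most $d_j$ on the imaginary axis.

Hence $\|H(s)\|\le M(H)+(1+5\mu)d_{\max}$ on all boundary circles, and on the parts of the imaginary axis inside the disks. Outside the disks, $H$ is analytic, including at infinity. The maximum principle extends the bound to the rest of the imaginary axis.

For the lower bound, $M(H)\le\|H\|_{\mathcal L_\infty}$ is clear. Let $d_j=d_{\max}$. Replacing $H(s)$ by $H(-s)$ if necessary, assume that $\operatorname{Re}\lambda_j<0$. The function
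$$H(s)\prod_{\operatorname{Re}\lambda_k<0}\frac{s-\lambda_k}{s+\overline{\lambda_k}}$$
is bounded and analytic in the left half-plane, so its norm there is at most $\|H\|_{\mathcal L_\infty}$. For stable $\lambda_k$ with $k\neq j$,
$$|\lambda_j+\overline{\lambda_k}|^2=|\lambda_j-\lambda_k|^2+4a_ja_k\le(1+4w_{jk})\,|\lambda_j-\lambda_k|^2.$$
By (4.2), the norm of the function at $\lambda_j$ is therefore at least $\frac12d_je^{-2K}$. ∎

## 6. Concluding Remarks

For overlap at most $\mu\le1$, sampling at the dominant poles alone may return zero. Sampling at all poles loses a factor $(S+o(1))\sqrt n$ in the worst case. Combining those samples with the largest dominance metric gives an enclosure of the norm whose endpoints differ by at most an absolute factor. The metric costs nothing extra when the poles are computed as in [10].

These results concern the sampled values. They do not say that a local optimizer started from the sampled frequencies must fail, and they do not conflict with the experiments in [10]. The constant that our proof gives in the remainder term of Theorem 4.3 is very large, so that theorem should be read asymptotically. Theorem 5.1 is explicit for every $n$.

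Two questions remain open. One is the growth of $\Gamma_n(\mu)$ for $1<\mu\le4$. The other is whether the remainder term in Theorem 4.3 can be dropped for strictly proper systems.
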